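# A Short Analysis of PPAR, a Privacy-Preserving Adaptive Ranking Algorithm for Multi-Armed-Bandit Crowdsourcing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The PPAR algorithm of Chen et al. sorts $K$ arms into classes of quality span $\alpha$, using perturbed reward averages. Its main theorem states that the ranking is correct with probability at least $(1-\delta)^{Rr}$ at cost $\mathcal O(K\ln K)$, where $R$ bounds the number of classes and $r$ the number of rounds per class. We derive this from one concentration event and one deterministic inequality. The constants in the thresholds and the condition on the privacy budget are unchanged, and the success probability improves to $e^{-\delta r}$. The original text and pseudo-code prescribe different sampling schedules. We cover the first in full. For the second, we either evaluate the thresholds at the smallest active sample count, the count used in the original proof, or assume large batches.**

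***Index Terms*—Adaptive ranking, multi-armed bandits, crowdsourcing, differential privacy**

## I. Introduction

A crowdsourcing platform that rates books, courses or products seldom needs a total order. It is usually enough to form classes of similar quality. Every rating must be paid for and may reveal something about its author, so the classes should be found from few ratings, seen only through noise.

Chen, Yu, Li, Zou, Liang and Cheng [1] modeled this task as a multi-armed bandit problem and proposed the *Privacy-Preserving Adaptive Ranking* (PPAR) algorithm. The proof of their main result [1, Theorem 5.1] imports an error bound for the privacy mechanism and combines it with a sampling bound. It then analyzes the empirical maximum, introduces a virtual arm, and counts the estimates that can fall in an interval. This shows that every arm receives a decision. It does not check that the decisions are right, and it multiplies the success probabilities of dependent rounds.

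We give a direct proof that also supplies these two steps. Our contributions are as follows.

- One Chernoff bound treats sampling error and privacy noise together. No error bound for the mechanism is imported.
- One inequality gives both correctness and termination. The virtual arm and the counting argument disappear, and arms may have equal qualities.
- The success probability no longer depends on the number of classes. Whenever the original guarantee is at least $7\%$, a union bound suffices. A short conditioning lemma covers the remaining parameters.

One reading of the pseudo-code is only partly covered, as Sec. IV explains. The privacy statement [1, Theorem 5.2] is a separate result, which we neither use nor reprove.

Sec. II discusses earlier work. Sec. III and Sec. IV describe the problem and the algorithm. Sec. V contains the proof, and Sec. VI concludes.

## II. Related Work

PPAR belongs to the family of successive elimination algorithms [2], for which Sajed and Sheffet [3] gave a private version. Finding its first class is the problem of finding all $\alpha$-good arms, studied without privacy by Mason et al. [4]. Their elimination filter also compares each arm with an estimate of the best mean minus $\alpha$. Our deterministic step is the standard argument for such a filter. The stability of the maximum, on which it rests, also underlies [1, Lemma 5.4].

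The hybrid mechanism is due to Chan, Shi and Song [5], and the analysis in [1] uses an error bound for it from Tossou and Dimitrakakis [6]. We instead compute the moment generating function of the noise, as is done in [5].

Product lower bounds for symmetric confidence intervals go back to Šidák [7]. The noise half of our conditioning lemma is an association argument in the manner of [8]–[10]. We know of no other proof of the PPAR theorem.

## III. System Model and Problem

### A. Model

There are $K$ arms $A_1,\dots,A_K$. A pull of $A_i$ costs one unit and returns an independent sample from a distribution on $[0,1]$ with unknown mean $\beta_i$. The parameters are the span $\alpha>0$, the error $\delta\in(0,1)$, the privacy budget $\epsilon>0$ and the integer batch size $\tau\ge1$. We write

$$\Lambda=\ln\frac{4K}{\delta},\qquad w(T)=2\sqrt{\frac{\Lambda}{2T}}.$$

### B. Multi-Armed Bandit Adaptive Ranking Problem

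*Definition 3.1 (Adaptive Ranking):* Suppose that classes $1,\dots,l-1$ have been formed and some arms remain. The *segmentation point* $s_l$ is the largest remaining mean minus $\alpha$. Class $l$ consists of the remaining arms with $\beta_i\ge s_l$. The resulting partition is the *$\alpha$-ranking*.

The best means of consecutive classes differ by more than $\alpha$, so there are at most $R=\lceil1/\alpha\rceil$ classes. Let $\Delta>0$ satisfy

$$|\beta_i-s_l|\ge\Delta\quad\text{for all } i,l,$$

and put

$$r=\left\lceil\frac{72\Lambda}{\Delta^2\tau}\right\rceil.$$

The gap $\Delta_{min}$ of [1] is such a number, whether or not gaps between two arms are included in it.

## IV. Algorithm

Iteration $l$ of PPAR starts with $C_l=\emptyset$ and with all unranked arms in the active set $\mathcal S$. It repeats the following round until $\mathcal S=C_l$.

- **Arms Announcement:** Every arm of $\mathcal S$ is pulled $\tau$ times. Let $T_i$ be the total number of pulls of $A_i$ so far.
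- **Data Perturbation:** The hybrid mechanism of each pulled arm receives the new batch mean. It returns a perturbed mean $\hat\mu_i$ of all $T_i$ rewards.
- **Arm Ranking:** For $A_i\in\mathcal S$, let
$$D_i=\hat\mu_i-\max_{A_j\in\mathcal S}\hat\mu_j+\alpha.$$
If $D_i\ge w(T_i)$, the arm is *accepted* into $C_l$ and stays active. If $D_i<-w(T_i)$, it is *deferred* to the next iteration and leaves $\mathcal S$.

The text of [1, Sec. IV] collects rewards for the unranked arms until the current class is settled. The pseudo-code instead suspends a deferred arm until the next iteration. Active arms can then have different counts, and the proof in [1] passes to

$$T'=\min\{T_i:A_i\in\mathcal S\}.$$

Accordingly, we treat two versions.

**(a)** Deferred arms are also pulled in every round. Then $T_i=T'$ for all active arms, and the tests are exactly those printed in [1].

**(b)** Deferred arms are suspended, and the tests use $w(T')$.

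Read literally, the pseudo-code combines suspension with the individual thresholds $w(T_i)$. For that combination we prove the theorem only when $\tau\ge9\Lambda/\Delta^2$ (Sec. V-B). The obstacle for smaller batches is that $w(T_i)$ need not cover the error of a less sampled leader. The argument in [1] does not address this either.

We now describe the perturbation. Draw all rewards and noise in advance, so that each estimate is defined for every number $n$ of batches. These draws are independent across arms. Fix an arm and drop its index. With $T=n\tau$, write

$$T(\hat\mu-\beta)=X_n+Z_n,$$

where $X_n$ is the sum of the first $T$ centered rewards and $Z_n$ is the noise, which is independent of the rewards.

Let $2^m\le n<2^{m+1}$, and let $k\le m$ be the number of ones in the binary expansion of $n-2^m$. The mechanism stores a noisy total at each power of two, and adds one noisy partial sum for each of these $k$ ones. We use two features of this construction [1, Algorithms 2–4].

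**(N1)** $Z_n$ is a sum of independent centered Laplace variables: at most $2m+2$ of scale $2/\epsilon$, and $k$ of scale $2m/\epsilon$. The count $2m+2$ allows for two draws at each power of two, whether or not these draws accumulate.

**(N2)** The variables $Z_n$, together with the noise in the stored totals, can be listed so that each is a fresh Laplace variable plus either zero or a fixed earlier member of the list. When $n$ is not a power of two, the earlier member is found by deleting the lowest one of $n-2^m$. It is the noise in the stored total if no ones remain.

## V. Algorithm Analysis

We first show that, with the required probability, all estimates are accurate at all times. The rest of the proof is deterministic.

### A. Adaptive Ranking Analysis

The condition of [1] on the privacy budget is

$$\epsilon\ge8\sqrt{\frac{\Lambda}{T_i}}\,\ln\Big(\frac{T_i}{\tau}+1\Big),\qquad T_i=\tau,2\tau,\dots\tag{1}$$

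We need only the case $T_i=4\tau$, which reads $\epsilon\ge4(\ln5)\sqrt{\Lambda/\tau}$.

We cite two classical inequalities.

- *Hoeffding's lemma* [11]. If $Y\in[0,1]$, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2/8}$ for every real $\theta$.
- *Harris's inequality* [8], [9]. Let $f$ and $g$ be functions of finitely many independent real random variables. If $f$ is integrable and nondecreasing in each variable, and $g$ is bounded and nonincreasing in each variable, then $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$.

For the fixed arm, define

$$a_n=n\tau\Big(\frac{w(n\tau)}2+\frac\Delta3\Big),\qquad G_n=\{|X_j|+|Z_j|<a_j\text{ for all }1\le j\le n\},$$

where $G_0$ is the sure event. The first lemma says that the usual moment bound survives conditioning on earlier success.

*Lemma 5.1:* Suppose that $\mathbb P(G_{n-1})>0$. For every real $\theta$ and every nondecreasing $f\ge0$ with $\mathbb Ef(|Z_n|)<\infty$,

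$$\mathbb E\big[\cosh(\theta X_n)f(|Z_n|)\mid G_{n-1}\big]\le e^{\theta^2n\tau/8}\,\mathbb Ef(|Z_n|).$$

*Proof.* First fix the noise. By Hoeffding's lemma for $\pm\theta$, adding a fresh batch multiplies the conditional mean of $\cosh(\theta X_j)$ by at most $e^{\theta^2\tau/8}$. Passing from $G_{j-1}$ to $G_j$ discards the outcomes in which $|X_j|$ is at least a fixed level, which cannot raise that mean. Induction from $X_0=0$, followed by averaging over the noise, gives

$$\mathbb E\big[\cosh(\theta X_n)f(|Z_n|)\mathbf 1_{G_{n-1}}\big]\le e^{\theta^2n\tau/8}\,\mathbb E\big[f(|Z_n|)\mathbf 1_{G_{n-1}}\big].$$

Next fix the rewards. A centered Laplace variable $\xi$ has a symmetric unimodal density, so $\mathbb P(|y+\xi|\le t)$ is a nonincreasing function of $|y|$. Generate the absolute values of the list in (N2) one by one, applying their conditional quantile functions to independent uniform variables. Each $|Z_j|$ is then nondecreasing in these uniform variables, and $\mathbf 1_{G_{n-1}}$ is nonincreasing. Harris's inequality, averaged over the rewards, gives

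$$\mathbb E\big[f(|Z_n|)\mathbf 1_{G_{n-1}}\big]\le\mathbb Ef(|Z_n|)\,\mathbb P(G_{n-1}).\qquad\square$$

We can now control all rounds at once. The term $\Delta/3$ makes their failure probabilities summable.

*Lemma 5.2:* Let $K\ge2$ and assume (1). With probability at least $e^{-\delta r}$, every arm satisfies, at every count $T_i$,

$$|\hat\mu_i-\beta_i|<\frac{w(T_i)}2+\frac\Delta3.\tag{2}$$

*Proof.* Fix an arm and $n\ge1$, and put $T=n\tau$ and $\theta=\sqrt{8\Lambda/T}$. Note that $\Lambda>\ln8$.

A Laplace summand of $Z_n$ with scale $b$ has variance $2b^2$. Its moment generating function at $\pm\theta$ is $1/(1-y)$, where $y=\theta^2b^2$, provided $y<1$. By (1),

$$\theta^2(2/\epsilon)^2\le\frac{2}{n\ln^25}<\frac{0.773}{n}.$$

Since $m^2\le2^m+1\le n$ whenever $k\ge1$, (N1) gives $y\le0.773$ for every summand. It also gives

$$\sum y\le0.773\,\frac{km^2+2m+2}{2^m+2^k-1}\le0.773\cdot\frac{58}{23}<1.95.$$

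Indeed, for $m=0,\dots,7$ the maxima of the fraction over $k\le m$ are $2,2,2,\frac{26}{11},\frac{58}{23},\frac{112}{47},\frac{194}{95},\frac{261}{159}$. For $m\ge8$ it is at most $(m^3+2m+2)/2^m<2.1$. Convexity of $-\ln(1-y)$ gives $1/(1-y)\le7^y$ on $[0,0.773]$. Hence

$$\mathbb E\cosh(\theta Z_n)\le7^{1.95}<45,\qquad\mathbb EZ_n^2\le3.9/\theta^2.$$

Suppose inductively that $\mathbb P(G_{n-1})>0$, and let $p_n=\mathbb P(G_n^c\mid G_{n-1})$. The definition of $r$ gives

$$\theta a_n=2\Lambda+\frac\Delta3\sqrt{8\Lambda T}\ge2\Lambda+8\Lambda\sqrt{n/r}.$$

By Markov's inequality, the bound $e^{|x|}\le2\cosh x$ and Lemma 5.1,

$$p_n\le4\cdot45\,e^{\Lambda-\theta a_n}\le\frac{45\delta}{K}\,e^{-8\Lambda\sqrt{n/r}}.\tag{3}$$

We also need $p_n$ to stay away from $1$. Lemma 5.1, with $f=1$ and its parameter tending to $0$, gives $\mathbb E[X_n^2\mid G_{n-1}]\le T/4$. With parameter $0$ and $f(z)=z^2$, it gives $\mathbb E[Z_n^2\mid G_{n-1}]\le\mathbb EZ_n^2$. Since $a_n^2\ge\Lambda T/2$, Markov's inequality yields

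$$p_n\le\frac{2(T/4+3.9/\theta^2)}{\Lambda T/2}=\frac1\Lambda+\frac{1.95}{\Lambda^2}<0.94.$$

In particular $\mathbb P(G_n)>0$, so these bounds hold for all $n$. Comparing the sum of (3) with an integral,

$$\sum_{n\ge1}p_n\le\frac{45\delta}{K}\cdot\frac{r}{32\Lambda^2}\le\frac{\delta r}{3K}.\tag{4}$$

Finally, $1-p\ge e^{-3p}$ on $[0,0.94]$. Thus all the events $G_n$ hold with probability $\prod_n(1-p_n)\ge e^{-\delta r/K}$. They imply (2) for this arm, and the $K$ arms are independent. $\square$

The main result follows.

*Theorem 5.1:* Assume (1). With probability at least

$$e^{-\delta r}\ge(1-\delta)^{Rr},$$

PPAR stops and outputs the $\alpha$-ranking, at total cost at most

$$\frac{72K\Lambda}{\Delta^2}+KR\tau\quad\text{in version (a)},\qquad K(3r+R)\tau\quad\text{in version (b)}.$$

For fixed $\alpha,\delta,\Delta$ and $\tau=\mathcal O(\ln K)$, both costs are $\mathcal O(K\ln K)$.

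The condition on $\tau$ in the last sentence is implicit in [1], since the first round alone costs $K\tau$.

*Proof.* Work on the event of Lemma 5.2. Consider a round of iteration $l$, and suppose that all earlier decisions were right. The best unranked arm is then still active, so $s_l=\max_{A_j\in\mathcal S}\beta_j-\alpha$.

Put $w=w(T')$. By (2), every active estimate errs by less than $w/2+\Delta/3$. The same is therefore true of their maximum. Hence

$$\big|D_i-(\beta_i-s_l)\big|<w+\frac{2\Delta}3\qquad\text{for all }A_i\in\mathcal S.\tag{5}$$

If $K=1$, the left side is zero and Lemma 5.2 is not needed.

*Correctness.* An active arm of class $l$ has $\beta_i-s_l\ge\Delta$. By (5) it has $D_i>-w$, so it is not deferred. Any other active arm has $\beta_i-s_l\le-\Delta$. It has $D_i<w$, so it is not accepted. By induction, every decision is right.

*Cost.* Let $j\ge1$, and suppose that

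$$|\beta_i-s_l|\ge j\Delta\quad\text{and}\quad T'\ge r\tau/j^2.\tag{6}$$

Then $w\le j\Delta/6$, and (5) gives $|D_i|>j\Delta/3-w\ge w$. So $A_i$ is accepted or deferred. Taking $j=1$, any round with $T'\ge r\tau$ ends its iteration.

In version (a), the $n$-th round of the whole run has $T'=n\tau$. There are thus at most $r+R-1$ rounds, each of cost at most $K\tau$. This gives the first bound.

In version (b), the $n$-th round of each iteration has $T'\ge n\tau$. Consecutive segmentation points are at least $\Delta$ apart, because a mean lies between them. An arm of class $l$ therefore lies at least $j\Delta$ below $s_{l-j}$. By (6), it is pulled in at most $\lceil r/j^2\rceil$ rounds of iteration $l-j$, and in at most $r$ rounds of iteration $l$. Its number of batches is at most

$$r+\sum_{j=1}^{R-1}\lceil r/j^2\rceil\le3r+R.\qquad\square$$

*Remark:* Lemma 5.1 and the second-moment estimate matter only when the promised probability is very small. Without conditioning, the bound in (3) on $\mathbb P(|X_n|+|Z_n|\ge a_n)$ follows directly from independence and Hoeffding's lemma. Summing as in (4), a union bound gives success probability at least $1-\delta r/3$. This is at least $e^{-\delta r}$ for $\delta r\le2.8$, and in particular whenever $(1-\delta)^{Rr}\ge0.07$.

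### B. Other Thresholds

Inequality (5) also handles the other thresholds that appear in [1].

*The literal pseudo-code.* Suppose that deferred arms are suspended and the tests use $w(T_i)$. In the first iteration all active counts agree, so the first class is correct on the same event, for every $\tau$.

In later iterations $T'\ge2\tau$. If $\tau\ge9\Lambda/\Delta^2$, then $w(T')\le\Delta/3$, and (5) shows that $D_i$ has the sign of $\beta_i-s_l$. Every decision is therefore right. Since $w(T_i)\le w(T')$, condition (6) still forces a decision. Theorem 5.1 thus holds for these batch sizes, with the cost bound of version (b).

*The wider interval.* The proof in [1] displays an undecided interval of half-width $2w(T')$. If this is used as the threshold, the correctness argument is unchanged. A decision is now forced once $w(T')\le j\Delta/9$. The success probability is the same, and the round counts hold with $r$ replaced by $\lceil9r/4\rceil$.

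## VI. Conclusion

The ranking guarantee of PPAR follows from the accuracy event (2) and the inequality (5). This argument keeps the original constants and budget condition, and removes the factor $R$ from the exponent of the success probability. It leaves open whether small batches are safe when suspended arms are later tested with their individual sample counts.

## References

[1] S. Chen, D. Yu, F. Li, Z. Zou, W. Liang, and X. Cheng, "PPAR: A privacy-preserving adaptive ranking algorithm for multi-armed-bandit crowdsourcing," in *Proc. of the 30th IEEE/ACM IWQoS*, 2022.

[2] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, pp. 1079–1105, 2006.

[3] T. Sajed and O. Sheffet, "An optimal private stochastic-MAB algorithm based on an optimal private stopping rule," in *Proc. of ICML*, 2019, arXiv:1905.09383.

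[4] B. Mason, L. Jain, A. Tripathy, and R. Nowak, "Finding all $\epsilon$-good arms in stochastic bandits," in *Proc. of NeurIPS*, 2020, arXiv:2006.08850.

[5] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," in *Proc. of ICALP*, 2010, pp. 405–417.

[6] A. Tossou and C. Dimitrakakis, "Algorithms for differentially private multi-armed bandits," in *Proc. of AAAI*, 2016, arXiv:1511.08681.

[7] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, 1967.

[8] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.

[9] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, pp. 1466–1474, 1967.

[10] K. Jogdeo, "Association and probability inequalities," *Ann. Statist.*, vol. 5, pp. 495–504, 1977.

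[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
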